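# From One Degree to the Whole Graph: Degree and Volume Bounds under Nonnegative Balanced Forman Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micaletto and Nigrelli turn Balanced Forman (BF) curvature into an edgewise certificate for Ollivier–Ricci (OR) curvature. We ask what a graph must look like when such a certificate is nonnegative on every edge, and find that the degree of one vertex then controls the whole graph. Let $G$ be connected and locally finite, with minimum degree $\delta\ge2$ and nonnegative BF curvature. Around a vertex of degree $d$, the ball of radius $r$ has average degree $\mathcal O(d)$ and at most $(r+1)^{\mathcal O(d)}$ vertices. The maximum degree of $G$ is $\mathcal O(\delta^{3/2})$. If BF curvature is positive on every edge, then $G$ has at most $2^{\mathcal O(\delta)}$ vertices; if $G$ is also triangle-free, the sharp bound is $3^\delta$. The sparsest connected $n$-vertex graphs of positive BF curvature have $\Theta(n\log n)$ edges. The degree and volume bounds all fail under positive OR curvature.

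## 1 Introduction

OR curvature (Ollivier, 2009) and its limiting version, LLY curvature (Lin, Lu, and Yau, 2011), measure the cost of transporting one neighborhood onto an adjacent one. BF curvature (Topping et al., 2022) replaces this cost by counts of triangles and 4-cycles. Micaletto and Nigrelli (2026, henceforth MN) show that the BF value and the endpoint degrees of an edge confine its OR curvature to an interval. They sharpen the lower end to a bound $L^{\rm lazy}$ that needs one maximum matching. Their results concern one edge at a time, and they list this locality as a limitation.

Global consequences of the sign of OR curvature usually need a bound on the degrees. Some such hypothesis is unavoidable: a graph of positive OR curvature can have a vertex of degree three, unbounded degrees elsewhere, and exponential growth (Example 6.3).

### 1.1 The Question

We ask whether a graph that is *certified* on every edge can behave in this way. Can it have a vertex of small degree and still be very large, or very dense somewhere else?

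It cannot. If $L^{\rm lazy}\ge0$ on every edge, or if $\kappa_{\rm BF}\ge0$ on every edge and there are no leaves, then for every vertex $o$ and radius $r$,
$$\frac1{|B_r(o)|}\sum_{x\in B_r(o)}d_x\ \le\ 1200\,(d_o+5).\tag{1.1}$$

Both certificates charge a penalty for unequal endpoint degrees. Along a geodesic from $o$, a rise in degree is therefore paid for by a fall in the Laplacian of the distance function. The penalty vanishes when one neighborhood almost contains the other, and across such an edge the degree can double for free. Our main task is to show that these gains cannot accumulate.

### 1.2 What This Affords

The bounded-degree hypothesis becomes a conclusion. Theorems on bounded-degree graphs of nonnegative LLY curvature apply to every connected, locally finite, leafless graph of nonnegative BF curvature.

The results also limit what certification can achieve. Any rewiring that ends in a connected graph of positive BF curvature must give *every* vertex degree $\Omega(\log n)$. The same holds if positivity is certified by $L^{\rm lazy}$.

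### 1.3 Contributions

All graphs are connected and locally finite. "Certified" refers to either certificate (Definition 3.3).

- **(C1)** Inequality (1.1) holds whenever the edges of the ball are certified nonnegative (Theorem 4.2). The ball then has at most $2\binom{r+N}{r}$ vertices, where $N=2500(d_o+5)$ (Theorem 4.4).
- **(C2)** If $\delta\ge2$ and $\kappa_{\rm BF}\ge0$ on every edge, then $d_{\max}=\mathcal O(\delta^{3/2})$ (Theorem 5.3).
- **(C3)** If every edge is certified positive, then $n\le2^{\mathcal O(\delta)}$ and $|E|\ge\frac n4(\log_2n-11)$ (Theorem 4.4). Maximum degree $\mathcal O(\log n)$ is achievable for every $n\ge3$ (Proposition 6.2).
- **(C4)** A triangle-free graph of positive BF curvature has $n\le3^\delta$, and ternary grids attain this bound (Theorem 4.5).

Section 2 discusses earlier work and Section 3 sets up notation. Sections 4 and 5 prove the bounds, Section 6 gives examples, and Section 7 lists what remains open. The two longest proofs are in Appendix A.

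## 2 Related Work

*Volume Growth.* Topping et al. (2022) note that a uniformly positive lower bound on BF curvature gives polynomial growth. Bai, Cheng, and Hua (2026) and Ding, Liu, and Zhou (2026) prove polynomial growth for bounded-degree graphs of nonnegative LLY curvature. Zhao (2026) obtains the sharp exponent $\lfloor d_{\max}/2\rfloor$. Our Lemma 4.3 is the splitting argument of Ding, Liu, and Zhou, rewritten for the unnormalized Laplacian. Our contribution is the control of the degrees. Under our stronger curvature hypothesis, it removes the degree assumption and replaces $d_{\max}$ by the degree of the center.

*Order of Positively Curved Graphs.* Mulder (1979) bounds the order of a $(0,2)$-graph of degree $d$ by $2^d$. Gamlath et al. (2023) prove $n\le2^{2/\kappa}$ for graphs of LLY curvature at least $\kappa>0$ without 3-cycles and 5-cycles, and You (2026) removes the condition on 5-cycles. Gamlath et al. also conjecture that positive LLY curvature implies $n\le C^{d_{\max}}$. We prove this for certified graphs, with $\delta$ in place of $d_{\max}$.

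*Degree Bounds.* Known bounds on the maximum degree under positive LLY curvature exclude a minor or a subgraph (for example, Song, 2026; Lu, 2026). Theorem 5.3 excludes neither.

*Laplacian Comparison.* The use of curvature as monotonicity of the Laplacian along geodesics follows Münch and Wojciechowski (2019). The integer $F$ below is an augmented Forman curvature of the kind that Jost and Münch (2021) relate to OR curvature.

## 3 Preliminaries

Let $G=(V,E)$ be simple, connected, and locally finite, with at least two vertices. Write $N[x]$ for the closed neighborhood of $x$ and $D_x:=|N[x]|=d_x+1$. For finite $G$, let $n$ be the order and $\bar d$ the average degree. The Laplacian is $\mathcal Lf(x):=\sum_{w\in N[x]}(f(w)-f(x))$. Table 1 lists the statistics of an edge; we add the subscript $xy$ when needed.

**Table 1.** Statistics of an edge $(x,y)$.

| Concept | Definition |
|---|---|
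| Degrees | $a:=\min\{d_x,d_y\}$, $b:=\max\{d_x,d_y\}$, $e:=D_y-D_x$ |
| Overlap | $s:=\lvert N[x]\cap N[y]\rvert$, the number of triangles plus two |
| Unique neighbors | $U_x:=N[x]\setminus N[y]$, $U_y:=N[y]\setminus N[x]$, $p:=\min\{\lvert U_x\rvert,\lvert U_y\rvert\}-1=a-s$ |
| Cross-edge graph $H$ | The edges between $U_x$ and $U_y$. It has matching number $M$, maximum degree $\gamma$, and $\Xi$ non-isolated vertices. |
| Unmatched counts | $u_x:=\lvert U_x\rvert-M$ and $u_y:=\lvert U_y\rvert-M$, so that $e=u_y-u_x$ |
| Surplus | $F:=s-u_x-u_y$ |

An edge is *nested* if $p=-1$, that is, if one closed neighborhood contains the other.

**Definition 3.1 (Curvatures).** The lazy OR curvature $\kappa_{\rm OR}(x,y)$ is one minus the Wasserstein-1 distance between the uniform measures on $N[x]$ and $N[y]$. With $\Xi/\gamma:=0$ when $\gamma=0$, BF curvature and the lazy quadrangle bound of MN are
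$$\kappa_{\rm BF}=\frac sa-\frac{2(b+1-s)-\Xi/\gamma}{b}\quad(a\ge2),\qquad L^{\rm lazy}=\frac{s+1}{a+1}-\frac{2\max\{u_x,u_y\}+1}{b+1}.$$
By convention, $\kappa_{\rm BF}=0$ when $a=1$.

**Lemma 3.2 (MN; Topping et al., 2022).** *Every edge satisfies $\Xi/\gamma\le2M$, $L^{\rm lazy}\le\kappa_{\rm OR}$, and $\kappa_{\rm BF}\le\kappa_{\rm LLY}$.*

**Definition 3.3 (Certified Edges).** An edge is *certified nonnegative* if $L^{\rm lazy}\ge0$, or if $a\ge2$ and $\kappa_{\rm BF}\ge0$. It is *certified positive* if $L^{\rm lazy}>0$ or $\kappa_{\rm BF}>0$.

The condition $a\ge2$ only discards the convention that makes every star BF-flat.

**Lemma 3.4 (The Imbalance Penalty).** *Let $(x,y)$ be certified nonnegative.*

*(i) If the edge is not nested, then $F\ge|e|\,p/(a+1)\ge0$, and $F\ge1$ if it is certified positive. In particular, $|e|\le\max\{u_x,u_y\}\le s\le a$ and $D_y<2D_x$.*

*(ii) In all cases $F\ge-3$, so $|e|\le\max\{u_x,u_y\}\le s+3$ and $D_y\le2D_x+3$.*

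*(iii) If $\kappa_{\rm BF}\ge0$ and $s\le a/2$, then $\gamma\le1$.*

**Proof.** Since $2\max\{u_x,u_y\}=s-F+|e|$, Definition 3.1 gives
$$(b+1)L^{\rm lazy}=F-\frac{|e|\,p}{a+1},\qquad b\,\kappa_{\rm BF}=F-\frac{|e|\,p}{a}-\Big(2M-\frac\Xi\gamma\Big)\quad(a\ge2).\tag{3.1}$$
With Lemma 3.2, this proves (i). On a nested edge $|e|=a+1-F$. Then (3.1) gives $F\ge-(a+1)/a$, or $F\ge-(a+1)/(a-1)$ with $a\ge2$, which proves (ii). If $\gamma\ge2$, then $\Xi/\gamma\le b+1-s$. In that case $\kappa_{\rm BF}\ge0$ forces $s/a+s/b>1$, which proves (iii). ∎

**Lemma 3.5 (Laplacian Drop).** *Let $f$ be 1-Lipschitz with $f(y)=f(x)+1$ on an edge $(x,y)$. Fix a maximum matching of $H$, with pairs $(w,w')\in U_x\times U_y$. Then*
$$\mathcal Lf(x)-\mathcal Lf(y)=F+\sum_{(w,w')}\big(1+f(w)-f(w')\big)+\sum_{\substack{w\in U_x\\ \text{unmatched}}}\big(1+f(w)-f(x)\big)+\sum_{\substack{w'\in U_y\\ \text{unmatched}}}\big(1+f(y)-f(w')\big),$$
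*and all terms of the three sums are nonnegative.*

**Proof.** Each vertex of $N[x]\cap N[y]$ contributes $1$ to the left-hand side. Group the remaining vertices by the matching. ∎

*Levels.* Fix a root $o$ and put $h_0:=d_o+3$. The *level* of a vertex is its distance from $o$. The *parents* and *children* of $x$ are its neighbors one level below and one level above. Let $x^-$ and $x^+$ count them, and let $x^0$ count the remaining vertices of $N[x]$, including $x$. A vertex is *inner* if it has a child. Define
$$h(x):=x^+-x^-,\qquad W(x):=D_x+h(x)=2x^++x^0 .$$
Thus $h$ is the Laplacian of the level function.

For a parent $x$ of $y$, let $K_{xy}$ be the set of parents of $y$ that lie in $N[x]$. The other vertices of $N[x]\cap N[y]$ are children of $x$, so
$$s-x^+\le|K_{xy}|\le x^0,\qquad s\le x^0+y^0,\qquad s\le x^0+x^+\le W(x)-1.\tag{3.2}$$
If this edge is certified nonnegative and not nested, Lemmas 3.4 and 3.5 give
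$$W(y)-W(x)\ \le\ e-F\ =\ 2u_y-s\ \le\ \begin{cases}e,&e\le0,\\ e\,(s+1)/D_x,&e>0.\end{cases}\tag{3.3}$$
If $x\ne o$ and $y$ is inner, the edge is not nested, because $U_x$ contains a parent of $x$ and $U_y$ contains a child of $y$. Hence, in a ball around $o$ whose edges are certified nonnegative, every inner vertex has $h\le h(o)+3=h_0$.

## 4 Bounding the Average Degree and the Volume

**Proposition 4.1 (Two-Step Maximum Principle).** *If every edge with both endpoints in $B_r(o)$ is certified nonnegative, then every inner $y\in B_r(o)$ satisfies*
$$100\,h(y)+\tfrac12D_y\le300\,h_0 .$$

**Proof Sketch.** A slightly corrected version of $100h+D$ can cross a high threshold, from a parent $x$ to a child $y$, only if $N[y]$ almost contains $N[x]$ and $D_y\approx2D_x$. Suppose that a child $z$ of $y$ has all its parents above the threshold. A double count shows that few parents of $y$ can be matched across $(y,z)$. This forces $D_z\approx D_x$ and returns $z$ below the threshold. The full proof is in Appendix A.1. ∎

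**Theorem 4.2 (The Average Degree of a Ball).** *If every edge with both endpoints in $B_r(o)$ is certified nonnegative, then (1.1) holds.*

**Proof.** Let $z\in B_r(o)$ have a parent $y$. Lemmas 3.4(ii) and 3.5 give $h(z)\le h(y)+3$ and $d_z\le2D_y+2$. By Proposition 4.1,
$$400\,h(z)+d_z\le1200\,h_0+1202\le1200\,(d_o+5),$$
and the same bound holds at $z=o$. Sum over the ball. The sum of $h$ counts the edges that leave the ball, so it is nonnegative. ∎

To pass from degrees to volume, we adapt the proof of Proposition 3.1 of Ding, Liu, and Zhou (2026).

**Lemma 4.3 (Encoding).** *The vertices of $G$ can be assigned distinct binary words, each empty or ending in $1$, with the following property. The word of $z$ has $\mathrm{dist}(o,z)$ ones and at most $d_o+d_z-\sum F$ zeros, where the sum runs over the edges of some geodesic from $o$ to $z$.*

**Proof.** Order the neighbors of each vertex. A state is a pair $(x,Z)$, where $Z$ contains $z$ and lies in a sphere around $x$. Start with $x=o$ and $Z$ the whole level of $z$.

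While $Z\ne\{x\}$, let $y$ be the first neighbor of $x$ that is closer than $x$ to some vertex of $Z$. Let $Z_1$ be the set of all such vertices of $Z$. If $z\in Z_1$, write $1$ and pass to $(y,Z_1)$. Otherwise write $0$ and pass to $(x,Z\setminus Z_1)$. The word determines the level of $z$ and all the states, so it determines $z$.

The quantity $\mathcal L\,\mathrm{dist}(\cdot,Z)(x)$ starts at $-d_o$ or above and ends at $d_z$. Shrinking $Z$ preserves the distance at $x$ and lowers it nowhere. A zero raises the distance at $y$, so it raises the quantity by at least $1$. A one raises the quantity by at least $F_{xy}$, by Lemma 3.5 applied to $-\mathrm{dist}(\cdot,Z_1)$. ∎

**Theorem 4.4 (Volume and Order).**

*(i) If every edge with both endpoints in $B_r(o)$ is certified nonnegative, then*
$$|B_r(o)|\le2\binom{r+N}{r},\qquad N:=2500\,(d_o+5).$$

*(ii) If every edge of $G$ is certified positive, then $G$ is finite and*
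$$\log_2n\ \le\ \delta+\bar d+11\ \le\ 1201\,\delta+6011 .$$
*In particular, $|E|\ge\frac n4(\log_2n-11)$.*

**Proof.** Only the first and last edges of a geodesic can be nested.

(i) By Theorem 4.2, at least half of the vertices of the ball have degree at most $2400(d_o+5)$. Since $\sum F\ge-6$, their words have at most $N-1$ zeros. The number of such words is at most $\sum_{k\le r}\binom{k+N-1}{k}=\binom{r+N}{r}$.

(ii) Choose $o$ with $d_o=\delta$. On a geodesic of length $k$ we now have $\sum F\ge k-8$, so the word of $z$ has length at most $\delta+d_z+8$. Half of every ball around $o$ thus has words of bounded length, and $G$ is finite. The mean length of $n$ distinct binary words is at least $\frac1n\sum_{j\le n}\lfloor\log_2j\rfloor\ge\log_2n-3$. This gives the first inequality. The other claims follow from $\delta\le\bar d\le1200(\delta+5)$. ∎

Without triangles, the optimal bound can be found.

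**Theorem 4.5 (The Triangle-Free Case).** *If $G$ is triangle-free and $\kappa_{\rm BF}>0$ on every edge, then $n\le3^\delta$. For every $\delta\ge2$, the grid $\{0,1,2\}^\delta$ attains the bound.*

**Proof.** Every edge has $s=2\le a$, so Lemma 3.4(i) gives $u_x+u_y\le1$ and $b\le a+1$.

An edge with $\gamma\ge2$ has $a\le3$ by Lemma 3.4(iii). If $a=3$, then $b\,\kappa_{\rm BF}\le2b/3-2(b-1)+(b+1)/2\le0$. Hence such an edge has $(a,b)=(2,3)$. It lies in a copy of $K_{2,3}$, all of whose edges have $\gamma\ge2$. So $G=K_{2,3}$, which satisfies the bound. We may therefore assume that every cross-edge graph is a matching.

Call a neighbor $y$ of $x$ *ascending* if $u_y=1$ on $(x,y)$. For a set $S$ of neighbors of $x$, let $Z(x,S)$ consist of the vertices $z$ such that every neighbor of $x$ closer to $z$ lies in $S$. We prove two statements by induction on $k=|S|$:

- $|Z(x,S)|\le3^k$;
- $|Z(x,S)|\le2\cdot3^{k-1}$ if some member of $S$ is not ascending.

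We have $Z(x,\emptyset)=\{x\}$. For $y\in S$, let $S'$ consist of the vertices of $U_y$ that are unmatched or matched into $S$. Then $|S'|\le k-1+u_y$. Suppose that $x,y,w$ begins a geodesic to $z\in Z(x,S)$. Any partner of $w$ in $U_x$ is closer to $z$ than $x$ is, so $w\in S'$. Therefore
$$Z(x,S)\subseteq Z(x,S\setminus\{y\})\cup Z(y,S').$$
If $|S'|\le k-1$, the right-hand side has at most $2\cdot3^{k-1}$ elements. This covers every non-ascending $y$ and proves the second statement.

If $|S'|=k$, then $S'$ contains an unmatched vertex $w$, and $y$ is the only common neighbor of $x$ and $w$. Hence $x$ is unmatched on the edge $(y,w)$, so $w$ is not ascending from $y$. The second statement bounds the right-hand side by $3^{k-1}+2\cdot3^{k-1}$, completing the induction.

Take for $S$ all neighbors of a vertex of degree $\delta$. The grid is checked in Example 6.1. ∎

## 5 Bounding the Maximum Degree

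Theorem 4.2 leaves room for rare hubs. To limit them we use Lemma 3.4(iii), which is specific to BF. Throughout this section, $\delta\ge2$, $\kappa_{\rm BF}\ge0$ on every edge, and $\eta:=1/200$.

**Proposition 5.1 (Hubs Point Toward the Root).** *There is an absolute constant $c\ge1$ such that every inner vertex $x$ with $D_x\ge c\,h_0$ has $W(x)\le\eta D_x$.*

**Proof Sketch.** Proposition 4.1 gives the statement with $399/400$ in place of $\eta$. A maximum principle for $W-\lambda D$ lowers this ratio by a fixed amount, and we apply it a bounded number of times. The full proof is in Appendix A.2. ∎

**Lemma 5.2 (Good Parents).** *Let $A:=400\,c\,h_0$.*

*(i) A vertex $x$ with $D_x>A$ has at least $D_x/2$ parents, and none of the edges to them is nested. At least half of the parents $w$ are* good*, meaning that*
$$W(x)\le W(w)-\frac{s_{wx}}3+\frac{4W(x)^2}{D_x}.\tag{5.1}$$

*(ii) Every vertex has $W\le2A$, and hence at most $A$ children.*

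**Proof.** (i) A parent $w$ is inner and has $D_w\ge(D_x-3)/2\ge c\,h_0$. On the edge $(w,x)$ we therefore have $s+1\le W(w)\le\eta D_w$. As $D_x\ge(D_w-3)/2$, this gives $s\le a/2$. So the edge is not nested and $H_{wx}$ is a matching.

Since $|e|\le s$, (3.3) gives $2u_x\le(1+\eta)s$ and
$$W(x)\le(1+\eta)W(w).\tag{5.2}$$
In particular, $x^-\ge D_x-W(x)\ge D_x/2$.

Let $q(w)$ count the children of $x$ that are unmatched in $H_{wx}$. Each other unmatched vertex of $U_x$ contributes at least $1$ in Lemma 3.5. Hence
$$W(x)\le W(w)+(2u_x-s)-(u_x-q(w))\le W(w)-s/3+q(w).$$
If a child $y$ is counted by $q(w)$, it is isolated in $H_{wx}$. So $w$ and $y$ have no common neighbor outside $N[x]$, and $w$ is isolated in $H_{xy}$. For each $y$, this happens for at most $s_{xy}+3\le W(x)+2$ parents $w$. Therefore
$$\sum_wq(w)\le x^+\,(W(x)+2)\le W(x)^2,$$
and at least half of the parents have $q(w)\le4W(x)^2/D_x$.

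(ii) The function $\Phi(D):=\eta A\max\{1,\,3-A/D\}$ is nondecreasing and 1-Lipschitz. We show by induction on the level that $W(x)\le\Phi(D_x)$ for inner $x$. If $D_x\le A$, then $W(x)\le\max\{2c\,h_0,\eta A\}=\eta A$.

Otherwise take a good parent $w$, and let $e=D_x-D_w$. If $e\le0$, the claim follows from (3.3) and the Lipschitz property. If $e>0$ and $W(x)\le W(w)$, it follows from monotonicity. In the remaining case, (5.1) gives $s+1\le\frac32s\le18W(x)^2/D_x$, and (5.2) gives $W(x)\le3.1\,\eta A$. Since $D_w>A/2$, (3.3) yields
$$W(x)-W(w)\le\frac{18\,(3.1\,\eta A)^2\,e}{D_xD_w}\le\frac{\eta A^2e}{D_xD_w}=\Phi(D_x)-\Phi(D_w).$$
This completes the induction. For a vertex that is not inner, use $W\le2D$ if $D\le A$, and (5.2) otherwise. ∎

**Theorem 5.3 (The Maximum Degree).** *There is an absolute constant $C$ such that every connected, locally finite graph with $\delta\ge2$ and $\kappa_{\rm BF}\ge0$ on every edge has $d_{\max}\le C\,\delta^{3/2}$.*

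**Proof.** Choose the root with $d_o=\delta$, so that $A=\mathcal O(\delta)$. Let $v$ have $D_v=RA$ with $R\ge32$. Let $o'$ be a vertex nearest to $v$ with $D_{o'}<16A$; one exists because $o$ satisfies this inequality. Put $r:=\mathrm{dist}(v,o')$. By Theorem 4.4(i),
$$|B_\rho(o')|\le2^{\rho+N+1}\quad\text{for all }\rho,\qquad N:=2500\,(16A+5)=\mathcal O(\delta).\tag{5.3}$$

Every vertex at distance less than $r$ from $v$ has at least $8A$ parents, while no vertex has more than $A$ children. So $v$ has at least $8^r$ ancestors $r$ levels below it. They lie in $B_{2r}(o')$, and (5.3) gives $r\le N+1$.

Now descend from $v$ through good parents only. On a step from $x$ to $w$ we have $D_w\ge D_x-s$. As long as $D_x\ge D_v/2$, (5.1) shows that $D+3W$ falls by at most $48A^2/D_x\le96A/R$. By induction, after $j\le k:=\lfloor R^2/400\rfloor$ steps,
$$D\ \ge\ RA-6A-96jA/R\ \ge\ D_v/2\ \ge\ 16A .$$
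Every vertex reached thus has at least $4A$ good parents, and $k$ steps reach at least $4^k$ vertices. They lie in $B_{r+k}(o')$, so (5.3) gives $k\le r+N+1\le2N+2$. Hence $R=\mathcal O(\sqrt\delta)$. ∎

## 6 Sharpness and Counterexamples

### 6.1 Extremal Families

**Example 6.1 (Grids).** Let $k\ge2$. In the grid $\{0,1,2\}^k$, every edge has $\gamma=1$, $F=|e|=1$, and $p=a-2$. By (3.1), $b\,\kappa_{\rm BF}=2/a>0$. This grid has $\delta=k$, $n=3^k$, and $\frac23n\log_3n$ edges.

The orthant $\{0,1,2,\dots\}^k$ also has edges with $\gamma=1$ and $F=e=0$, on which $\kappa_{\rm BF}=0$. Its balls around the corner have $\binom{r+k}{r}$ vertices. So the exponent in Theorem 4.4(i) must be at least linear in $d_o$.

**Proposition 6.2 (Logarithmic Degree Suffices).** *For every $n\ge3$, some connected $n$-vertex graph has positive BF curvature on every edge and $d_{\max}=\mathcal O(\log n)$. Hence the sparsest connected $n$-vertex graphs of positive BF curvature have $\Theta(n\log n)$ edges.*

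**Proof.** For $n<426$, take $K_n$. Otherwise let $k$ be maximal with $71k\,6^k\le n$, and let $m:=\lceil n/6^k\rceil$. Then $71k\le m\le426(k+1)$. Join two elements of $\{0,\dots,5\}^k\times\mathbb Z_m$ when they differ in exactly one coordinate, and let
$$X:=\Big\{\Big(\xi,\ \textstyle\sum_{i=1}^k(6k+i)\,\xi_i\Big):\ \xi\in\{0,\dots,5\}^k\Big\}.$$
The numbers $j(6k+i)$, with $1\le i\le k$ and $0<|j|\le5$, are nonzero and distinct modulo $m$. So every coordinate line meets $X$ at most once, and every vertex has at most two neighbors in $X$.

Delete $m6^k-n<|X|$ vertices of $X$. The remaining graph is connected and has degrees at most $5k+m=\mathcal O(\log n)$. Every edge has $s\ge5$, $\gamma\le1$, and $u_x,u_y\le2$, so $b\,\kappa_{\rm BF}\ge s-4>0$. The lower bound on the number of edges is Theorem 4.4(ii). ∎

### 6.2 Why the Hypotheses Are Needed

**Example 6.3 (OR Curvature Is Not Enough).** We use an antitree, a family whose curvature was studied by Cushing et al. (2020). Take cliques $V_0,V_1,\dots$ with $|V_k|=2^{k+1}-1$, and join consecutive cliques completely. Edges inside a clique have $\kappa_{\rm OR}=1$.

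For $x\in V_k$, the mean level in $N[x]$ is $k+\theta_k$, where $\theta_k=3\cdot2^k/(7\cdot2^k-3)$ is strictly decreasing. On an edge from $V_k$ to $V_{k+1}$, all excess mass lies on lower levels than all missing mass. The transport cost is therefore the difference of the mean levels, and $\kappa_{\rm OR}=\theta_k-\theta_{k+1}>0$.

This graph has $\delta=3$, unbounded degrees, and exponential growth. Truncating it at a level $k\ge2$ only makes the last $\theta_k$ negative. So there are also arbitrarily large finite graphs with $\delta=3$ and $\kappa_{\rm OR}>0$.

**Example 6.4 (The Penalty Is Essential).** The condition $F\ge1$, which drives Lemma 4.3, does not imply $n\le2^{\mathcal O(\delta)}$. Take all words $\xi_1\cdots\xi_k$ with $0\le k\le m$ and $1\le\xi_i\le m+1-i$. Join each word to its one-letter extensions, and to the words of equal length that differ from it in one letter.

Changing a letter gives an edge with $u_x=u_y=0$. Extending a word of length $k$ gives $s=m-k+1$, $u_x\le1$, and $u_y\le m-k-1$. So $F\ge1$ everywhere, yet the empty word has degree $m$ and $n\ge m!$.

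## 7 Discussion

Edge by edge, BF curvature bounds OR curvature. Over a whole graph, the two sign conditions are far apart. Positive OR curvature lets degrees and volume grow exponentially from a vertex of degree three. In a leafless graph, nonnegative BF curvature ties both to the degree of any one vertex.

### 7.1 Limitations

**Constants:** We did not optimize the constants of Section 4, and those of Section 5 are absolute but not computed. In the minimum number of edges, the coefficient of $n\log_2n$ is asymptotically at least $1/4$, while ternary grids give about $0.42$.

**Certificates:** Theorems 4.5 and 5.3 are proved for BF only. They use its division by $\gamma$, which $L^{\rm lazy}$ does not share.

### 7.2 Open Problems

**Maximum degree:** We do not know whether the exponent $3/2$ is sharp. The truth may be $d_{\max}=\mathcal O(\delta)$.

**The base of the exponential:** Does positive BF curvature imply $n\le3^{\delta+o(\delta)}$? The bound $3^\delta$ itself fails once triangles are allowed. Joining a new vertex to both ends of one edge of the 6-cube gives $\delta=2$, $n=65$, and $\kappa_{\rm BF}\ge1/21$.

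## Appendix A. Deferred Proofs

### A.1 Proof of Proposition 4.1

Let $\chi(x):=1$ if $x$ has exactly one parent and exactly one child, and these two have a common neighbor outside $N[x]$. Let $\chi(x):=0$ otherwise. Put $\varepsilon:=1/100$ and
$$g(x):=100\,h(x)+D_x+\chi(x).$$
Call an inner vertex of $B_r(o)$ *heavy* if $g>300h_0$, and *light* otherwise. A *jump* is a pair $(x,y)$ in which $x$ is a light parent of a heavy vertex $y$. A heavy vertex has $D\ge200h_0$, so it is neither $o$ nor a child of $o$. The edges from a heavy vertex to its parents are therefore not nested.

It suffices to show that every heavy vertex $y$ has a light parent $x$. Indeed, then $h(y)\le h(x)$ and $D_y<2D_x$, which gives the proposition.

*Step 1 (the shape of a jump).* Let $(x,y)$ be a jump and $D:=D_x$. Since $D>D_y/2$, we have $4\le h_0\le\varepsilon D$. Put $\sigma:=h(x)-h(y)$, so that $\sigma\ge F\ge0$. As $g$ is integer-valued, $g(y)>g(x)$ gives $e+\chi(y)\ge100\sigma+1$. Hence $e\ge100\sigma$.

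Suppose that $e=0$. Then $\sigma=F=0$ and $\chi(y)=1$. The only child of $y$ is not isolated in $H_{xy}$, so some maximum matching covers it. By Lemma 3.5, every unmatched vertex of $U_y$ is a child of $y$. Hence $u_y=0$ and $u_x=s>0$, which contradicts $e=0$.

So $e>0$, and Lemma 3.4(i) gives
$$p=|U_x|-1\le\sigma D/e\le\varepsilon D,\qquad\sigma\le\varepsilon D.\tag{A.1}$$
The parents of $x$ lie in $U_x$. Thus $x^-\le p+1$, $h(x)\ge-p$, and $x^+\le h(x)+p+1$. With (3.2) and $h(x)\le h_0$,
$$x^+\le3\varepsilon D,\qquad x^++x^-\le4\varepsilon D,\qquad|K_{xy}|\ge D-2-2p-h(x)\ge(1-4\varepsilon)D.\tag{A.2}$$
Moreover, $h(y)\ge-2\varepsilon D$, $y^-\ge|K_{xy}|$, and $2D>D_y=2y^-+h(y)+y^0$. Therefore
$$y^0\le10\varepsilon D,\qquad y^-\le(1+\varepsilon)D,\qquad D_y\ge(2-10\varepsilon)D.\tag{A.3}$$

Now suppose that some heavy vertex has no light parent, and let $z$ be one on the lowest level. Take a parent $y$ of $z$. It is heavy and has a light parent $x$. Put $D:=D_x$ and $K:=K_{xy}$.

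*Step 2 (every vertex of $K$ is light).* A heavy $k\in K$ has a light parent, by the choice of $z$. Applying (A.3) to that jump and using $D_k\le2D+3$ gives
$$k^0\le\frac{10\varepsilon D_k}{2-10\varepsilon}\le11\varepsilon D .$$
Hence $s_{xk}\le k^0+x^++x^-\le15\varepsilon D$ and $s_{ky}\le k^0+y^0\le21\varepsilon D$. Lemma 3.4(ii) on these two edges gives $D_y-D\le36\varepsilon D+6\le38\varepsilon D$. This contradicts (A.3).

*Step 3 (the degree falls back).* Let $Y$ be the set of parents of $z$ that have a neighbor in $K$. For $k\in K$, the pair $(k,y)$ is a jump. By (A.3), $(1-5\varepsilon)D\le D_k\le1.06D$, and so $k^+\le4\varepsilon D$ by (A.2).

If $v\in Y$ is adjacent to $k\in K$, then $(k,v)$ is also a jump. By (A.1), $N[v]$ misses at most $2\varepsilon D_k$ vertices of $N[k]$. So $v$ is adjacent to at least
$$|K_{ky}|-2\varepsilon D_k\ \ge\ (1-6\varepsilon)D_k\ \ge\ (1-11\varepsilon)D$$
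parents of $y$. At most $5\varepsilon D$ parents of $y$ lie outside $K$, so $v$ has at least $0.8D\ge0.8|K|$ neighbors in $K$. Counting the edges between $K$ and $Y$ gives $|Y|\le5\varepsilon D$.

On the edge $(y,z)$, the set $K$ lies in $U_y$ and can be matched only into $Y$. Hence $u_y\ge(1-9\varepsilon)D$. Also $s_{yz}\le D_y-|K|\le(1+4\varepsilon)D$, so $F_{yz}\ge0$ gives $u_z\le13\varepsilon D$. It follows that
$$D_y-D_z=u_y-u_z\ge0.78D,\qquad D_z\le1.22D.\tag{A.4}$$

*Step 4 (the comparison of $g(z)$ with $g(x)$).* Let $\rho:=h(x)-h(z)$, which is at least $\sigma+F_{yz}$. Keep $p=p_{xy}$, and let $p':=p_{yz}=|U_z|-1$. By (A.1) and (A.3), $p\le2\rho$. By Lemma 3.4(i) and (A.4), $p'\le2\rho$.

The children of $z$ lie in $U_z$, so $h(z)\le p'$ and $h(x)\le3\rho$. Then (A.2) gives $|K|\ge D-2-7\rho$, and
$$D_z=s_{yz}+p'+1\le(2D-1)-|K|+2\rho+1\le D+2+9\rho .$$
If $\rho\ge1$, then $g(z)-g(x)\le3-91\rho<0$. This is impossible, since $z$ is heavy and $x$ is light.

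If $\rho=0$, then $p=p'=F_{xy}=F_{yz}=0$ and $0\le h(x)=h(z)\le0$. So each $v\in\{x,z\}$ has exactly one parent and one child. On the edge $(v,y)$ we then have $s=D_v-1$, $u_v=1-\chi(v)$, and $u_y=s-u_v$. Therefore
$$D_y=2\big(D_v+\chi(v)\big)-3\qquad\text{for both }v=x\text{ and }v=z .$$
Hence $g(z)=g(x)$, which is again impossible. ∎

### A.2 Proof of Proposition 5.1

Let $\mathrm P(\mu)$ be the statement that, for some constant $c_\mu$ depending only on $\mu$, every inner $x$ with $D_x\ge c_\mu h_0$ has $W(x)\le\mu D_x$. Proposition 4.1 gives $\mathrm P(399/400)$ with constant $1200$. We find an absolute $\varepsilon\in(0,1/400]$ such that
$$\mathrm P(\lambda+\varepsilon)\implies\mathrm P(\lambda+2\varepsilon/3)\qquad\text{for all }\lambda\in[1/400,\,399/400].$$
A bounded number of applications then gives $\mathrm P(1/200)$. Below, the constants in $\mathcal O(\cdot)$ are absolute and do not depend on $\varepsilon$ or $\lambda$.

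Assume $\mathrm P(\lambda+\varepsilon)$, and let $T:=5\max\{c_{\lambda+\varepsilon},\,1/\varepsilon,\,2400^2\}\,h_0$. Now call an inner vertex *heavy* if $W>\lambda D+T$, and *light* otherwise. Define jumps as before. Since $W\le2D$, heavy vertices and their parents have $D\ge T/5$. They therefore differ from $o$ and satisfy $W\le(\lambda+\varepsilon)D$ and $\varepsilon D\ge1$.

Again it suffices to show that every heavy $y$ has a light parent $x$. Indeed, (3.2), (3.3), and $e\le D_y/2$ then give $W(y)\le(\lambda+\varepsilon/2)D_y+T$. Light vertices satisfy the same bound, and it is at most $(\lambda+2\varepsilon/3)D_y$ once $D_y\ge6T/\varepsilon$.

*Step 1 (the shape of a jump).* Let $(x,y)$ be a jump and $D:=D_x$. Since $W(y)-W(x)>\lambda e$, (3.3) forces $e>0$ and $s+1>\lambda D$. Hence
$$x^++\big(x^0-|K_{xy}|\big)\le W(x)-s\le2\varepsilon D,\qquad|K_{xy}|\ge(\lambda-3\varepsilon)D.\tag{A.5}$$
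A vertex of $N[y]$ that is not a parent of $y$ is a child of $x$, or is unmatched, or is matched to a vertex of $U_x$ that is not a parent of $x$. So
$$y^0+y^+\le u_y+x^++\big(x^0-|K_{xy}|\big)\le u_y+2\varepsilon D .$$
By (3.3), $2u_y\le(s+1)D_y/D\le(\lambda+\varepsilon)D_y$. Using $y^0=2(y^0+y^+)-W(y)$ and $e\le s$, we obtain
$$y^0\le6\varepsilon D,\qquad y^+=\tfrac\lambda2D_y+\mathcal O(\varepsilon D),\qquad D<D_y\le(1+\lambda+\varepsilon)D.\tag{A.6}$$

Suppose that some heavy vertex has no light parent, and let $z$ be one on the lowest level.

*Step 2 (few vertices of $K_{xy}$ are heavy).* Let $(x,y)$ be any jump in which $y$ is a parent of $z$. Put $D:=D_x$ and $K:=K_{xy}$. We claim that $K$ has $\mathcal O(\varepsilon D)$ heavy vertices.

Let $k\in K$ be heavy. It has a light parent by the choice of $z$, so (A.6) applies to it. Also, $D_k$ is within a factor two of $D_y$. Thus $k^0=\mathcal O(\varepsilon D)$ and $s_{ky}\le k^0+y^0=\mathcal O(\varepsilon D)$. For small $\varepsilon$, Lemma 3.4 shows that $H_{ky}$ is a matching and that $D_k-D_y=\mathcal O(\varepsilon D)$. At both $k$ and $y$ the ratio $W/D$ lies in $[\lambda,\lambda+\varepsilon]$, so $h(k)-h(y)=\mathcal O(\varepsilon D)$.

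An edge of $H_{ky}$ between a child of $k$ and a parent of $y$ contributes $2$ to this difference in Lemma 3.5. Moreover, at most $y^0$ children of $k$ lie in $N[y]$. So only $\mathcal O(\varepsilon D)$ children of $k$ have a neighbor in $K\setminus N[k]$.

Now consider the edge $(x,k)$, whose ends lie on one level. At most $x^+$ children of $k$ lie in $N[x]$. Any other child of $k$ can be matched only into $K\setminus N[k]$, or to a vertex of $N[x]\setminus K$ that is not a parent of $x$. By (A.5), there are at most $2\varepsilon D$ vertices of the latter kind. Hence
$$s_{xk}+3\ \ge\ u_k\ \ge\ k^+-\mathcal O(\varepsilon D)\ \ge\ \tfrac\lambda2D-\mathcal O(\varepsilon D).$$
All but $k^0+x^+$ of the vertices of $N[x]\cap N[k]$ are common parents. For small $\varepsilon$, the vertices $x$ and $k$ therefore share at least $\lambda D/3\ge D/1200$ parents.

On the other hand, two non-adjacent heavy vertices $k,k'\in K$ share at most one parent, since their common parents are neighbors of $k'$ in the matching $H_{ky}$. So $2400$ pairwise non-adjacent heavy vertices of $K$ would give $x$ at least $2D-\binom{2400}2>D$ parents. A maximal such set thus has fewer than $2400$ members. It dominates the heavy vertices of $K$, and each member $k$ dominates at most $k^0=\mathcal O(\varepsilon D)$ of them. This proves the claim.

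*Step 3 (the contradiction).* Fix a parent $y$ of $z$. Let $Q$ be the set of light parents of $y$, choose $x\in Q$, and put $D:=D_x$. By (A.5) and Step 2,
$$\lambda D-\mathcal O(\varepsilon D)\le|Q|\le2D .$$
Each $k\in Q$ has $D/2<D_k<2D$ and $k^+=\mathcal O(\varepsilon D)$.

Let $Y$ be the set of parents of $z$ that have a neighbor in $Q$. If $v\in Y$ is adjacent to $k\in Q$, then both $(k,y)$ and $(k,v)$ are jumps. By (A.5), the set $K_{kv}$ misses at most $2\varepsilon D_k$ vertices of $K_{ky}$. By Step 2, all but $\mathcal O(\varepsilon D)$ vertices of $K_{ky}$ lie in $Q$. For small $\varepsilon$, the vertex $v$ thus has at least $\lambda D/3$ neighbors in $Q$. There are $\mathcal O(\varepsilon D^2)$ edges between $Q$ and $Y$, so $|Y|=\mathcal O(\varepsilon D)$.

On the edge $(y,z)$, the set $Q$ lies in $U_y$ and can be matched only into $Y$. By Lemma 3.4(i), (3.2), and (A.6),
$$\lambda D-\mathcal O(\varepsilon D)\ \le\ u_y\ \le\ s_{yz}\ \le\ y^0+y^+\ \le\ \tfrac{\lambda(1+\lambda)}2D+\mathcal O(\varepsilon D).$$
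Hence $\lambda(1-\lambda)=\mathcal O(\varepsilon)$. Since $\lambda\in[1/400,\,399/400]$, this is false for a sufficiently small absolute $\varepsilon$. ∎
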